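# On Verblunsky coefficients along a Möbius orbit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We push a nontrivial probability measure on the unit circle forward by the Möbius mapping with parameter $\zeta$, and study the Verblunsky coefficients $\alpha_n(\zeta)$ of the image as functions on the disc. Each single function $\alpha_n$, $n\ge1$, satisfies an exact sum rule and detects the Szegő condition. The measure has full support and is Stahl–Totik regular if and only if $\alpha_n\to0$ in area measure, and also if and only if two distinct values of $\zeta$ give a uniform density of states. For a regular measure whose support has positive capacity, the weak limit of $1-|\alpha_n|^2$ is the normalized Bergman kernel of the complement of the support. Finally, the Nevai class is not Möbius invariant, and $\ell^2$ is the only invariant $\ell^p$ class.

## 1. Introduction

The Szegő–Verblunsky sum rule expresses the entropy of a probability measure $\nu$ on the unit circle $\mathbb T$ through its Verblunsky coefficients (V-coefficients) $\alpha_k(\nu)$. Gamboa, Nagel and Rouault [10] showed that classical changes of variable act as gateways between such identities. One of them is the Möbius mapping
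$$m_\zeta(z)=\frac{z-\zeta}{1-\bar\zeta z},\qquad \zeta\in\mathbb D,$$
which sends the Poisson measure $\mathrm{Pois}(\zeta)$ to the uniform measure $\mathrm{UNIF}$. Write $\nu_\zeta=m_\zeta(\nu)$ for the pushforward, $\alpha_k(\zeta)=\alpha_k(\nu_\zeta)$, and $\mathcal K$ for relative entropy. Their Poisson sum rule is
$$\mathcal K(\mathrm{Pois}(\zeta)\,|\,\nu)=-\sum_{k\ge0}\log(1-|\alpha_k(\zeta)|^2).\tag{1.1}$$
They identify $\alpha_k(\zeta)$, for $k\geq1$ and up to a phase, with the $k$-th Nevanlinna–Pick parameter at $\zeta$ of the Schur function of $\nu$. In function theory these parameters are called higher hyperbolic derivatives [1, 6, 12]. A different expansion of the same entropy follows from the work of Bessonov and Denisov [3].

By (1.1), square summability of $(\alpha_k(\zeta))_k$ does not depend on $\zeta$. We ask which other properties pass through this gateway, and what can be learned about $\nu$ by letting $\zeta$ move.

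The answer involves regularity in the sense of Stahl and Totik [17]. For measures with support $\mathbb T$ one has
$$\alpha_n\to0\ \Longrightarrow\ \text{regular}\ \Longrightarrow\ \frac1n\sum_{k<n}|\alpha_k|^2\to0\ \Longrightarrow\ \text{uniform density of states}.$$
The first and third conditions define the Nevai and Cesàro–Nevai classes, and the first two implications are strict [11, 14, 15]. The known converse results carry an exception: an equilibrium density of states forces regularity *unless* the measure is carried by a set of capacity zero. See [17, Section 2.2], and for the real line [14, Theorem 1.9] and its rational version by Eichinger, Lukić and Young [8, Theorem 1.8]. The exception contains all pure point measures. We show that it disappears when a second point of the orbit is used.

Our results, all for nontrivial measures, are the following.

- For each $n\ge1$, the remainder after the $n$-th Fejér mean of the series (1.1) is a Green potential of the single function $|\alpha_n|^2$ (Theorem 4.1).
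- If $\nu$ is regular and its support has positive capacity, $1-|\alpha_n|^2$ converges weakly to a normalized Bergman kernel, with no averaging in $n$ (Theorem 4.2).
- Regularity with support $\mathbb T$ is equivalent to $\alpha_n\to0$ in area measure. It is also equivalent to a uniform density of states at two points $\zeta$ (Theorem 4.3). The Szegő mapping carries the second criterion to $[-2,2]$ (Corollary 4.4).
- No $m_\zeta$ with $\zeta\ne0$ preserves the Nevai class, or the $\ell^p$ class for $p\neq2$ (Theorem 4.5). A regular measure with support $\mathbb T$ may have no Möbius image in the Nevai class (Proposition 4.6).

Section 2 collects the background. Section 3 derives a Toda equation on the orbit. The results are stated in Section 4 and proved in Section 5. The Appendix uses the same mechanism for a short proof of a known theorem, Suita's inequality.

## 2. Orthogonal polynomials

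Measures on $\mathbb T$ are probability measures and are nontrivial, that is, have infinite support.

### 2.1. OPUC

The facts in this subsection can be found in [13]. Let $\Phi_n$ and $\varphi_n$ be the monic orthogonal and the orthonormal polynomials of $\nu$, and let $\Phi_n^*(z)=z^n\overline{\Phi_n(1/\bar z)}$. With $\rho_n=\sqrt{1-|\alpha_n|^2}$,
$$z\varphi_n=\rho_n\varphi_{n+1}+\bar\alpha_n\varphi_n^*,\qquad \|\Phi_n\|=\rho_0\cdots\rho_{n-1}.\tag{2.1}$$
The zeros of $\Phi_n$ lie in $\mathbb D$. The polynomial $\Phi_n^*$ has the smallest $L^2(\nu)$ norm among polynomials of degree at most $n$ with value $1$ at $0$. The Christoffel–Darboux formula gives
$$|\varphi_k(u)|^2\le\frac{|\varphi_n(u)|^2}{|u|^2-1}\qquad(k<n,\ |u|>1).\tag{2.2}$$
Weak convergence of measures is equivalent to convergence of each V-coefficient. If $\alpha_k=0$ for $k\ge M$, then $\nu=|\varphi_M^*|^{-2}\,\mathrm{UNIF}$.

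Let $w$ be the density of the absolutely continuous part of $\nu$ with respect to $\mathrm{UNIF}$. Let $f$ be the Schur function, defined by $\frac{1+\zeta f(\zeta)}{1-\zeta f(\zeta)}=\int\frac{z+\zeta}{z-\zeta}\,d\nu(z)$. Then, in $[0,\infty]$,
$$\mathcal K(\mathrm{UNIF}\,|\,\nu)=-\int\log w\,d\mathrm{UNIF}=-\int\log(1-|f|^2)\,d\mathrm{UNIF}=-\sum_{k\geq0}\log\rho_k^2.\tag{2.3}$$

### 2.2. Regular measures

Let $E=\operatorname{supp}\nu$. One always has $\limsup\|\Phi_n\|^{1/n}\le\operatorname{cap}E$, and $\nu$ is *regular* if $\|\Phi_n\|^{1/n}\to\operatorname{cap}E$. We call $\nu$ *$\mathbb T$-regular* if in addition $E=\mathbb T$. Proper closed subsets of $\mathbb T$ have capacity less than $1$, so $\mathbb T$-regularity means exactly that $\|\Phi_n\|^{1/n}\to1$.

When $\operatorname{cap}E>0$ we use the following criterion [14, Theorem 1.10]. If $\nu$ is regular, and $q_n$ are polynomials of degree $O(n)$ bounded in $L^2(\nu)$, then
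$$\limsup|q_n|^{1/n}\le1\quad\text{quasi-everywhere on }E.\tag{2.4}$$
Conversely, (2.4) for $q_n=\varphi_n$ implies regularity.

Set $\sigma_n(\nu)=\frac1n\sum_{k<n}|\varphi_k|^2\,\nu$. We say that $\nu$ has *uniform density of states* if $\sigma_n(\nu)\to\mathrm{UNIF}$ weakly. The next lemma is standard (compare [16]).

**Lemma 2.1.** *Let $n\to\infty$ along any sequence of integers.*

*(a) If $\frac1n\sum_{k<n}|\alpha_k|^2\to0$, then $\sigma_n(\nu)\to\mathrm{UNIF}$.*

*(b) $\sigma_n(\nu)\to\mathrm{UNIF}$ if and only if $\frac1n\log|\Phi_n(u)|\to\log|u|$ locally uniformly in $|u|>1$.*

*Proof.* Let $p\geq1$. By (2.1), $z^p\varphi_k$ lies within distance $|\alpha_k|+\dots+|\alpha_{k+p-1}|$ of a multiple of $\varphi_{k+p}$. Hence $|\int z^pd\sigma_n|\le\frac pn(p+\sum_{k<n}|\alpha_k|)$, which gives (a).

The polynomial $\Phi_n$ is the characteristic polynomial of the compression $A_n$ of multiplication by $z$ to polynomials of degree less than $n$. Since $A_n^p\varphi_k=z^p\varphi_k$ for $k<n-p$, we have $|\operatorname{tr}A_n^p-n\int z^pd\sigma_n|\le2p$. Now (b) follows from $|\operatorname{tr}A_n^p|\le n$ and
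$$\log|u^{-n}\Phi_n(u)|=-\operatorname{Re}\sum_{p\ge1}\frac{\operatorname{tr}A_n^p}{p\,u^p}.\qquad\square$$

## 3. The Möbius mapping

### 3.1. Functions on the orbit

Let $P_\zeta(z)=(1-|\zeta|^2)/|z-\zeta|^2=|m_\zeta'(z)|$ be the density of $\mathrm{Pois}(\zeta)$, and let $dA$ be area measure. The distance, measure and Laplacian
$$d(\zeta,\eta)=\log\frac{1+|m_\eta(\zeta)|}{1-|m_\eta(\zeta)|},\qquad d\lambda=\frac{dA}{\pi(1-|\zeta|^2)^2},\qquad\Delta=(1-|\zeta|^2)^2\,\partial_\zeta\partial_{\bar\zeta}$$
are Möbius invariant. We set
$$\ell_k(\zeta)=-\log(1-|\alpha_k(\zeta)|^2),\qquad S_n=\sum_{k<n}\ell_k,\qquad L_n=\sum_{k=1}^nS_k=\sum_{k<n}(n-k)\ell_k.$$
Thus $e^{-S_n(\zeta)}$ is the squared norm of the $n$-th monic orthogonal polynomial of $\nu_\zeta$.

Two automorphisms of $\mathbb D$ with the same zero differ by a rotation. Replacing $\nu$ by $\nu_\eta$ therefore composes $|\alpha_n|$, $S_n$ and $L_n$ with $m_{-\eta}$. We call this *covariance*. It allows us to move any given point to the origin.

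**Lemma 3.1.** *We have $|S_n(\zeta)-S_n(\eta)|\le2n\,d(\zeta,\eta)$.*

*Proof.* Take $\eta=0$. The function
$$R(z)=\frac{\Phi_n^*(z)}{\Phi_n^*(\zeta)}\Big(\frac{1-|\zeta|^2}{1-\bar\zeta z}\Big)^n$$
is a polynomial of degree at most $n$ in $m_\zeta(z)$, and $R(\zeta)=1$. Hence $e^{-S_n(\zeta)}\le\|R\|^2$. Since $|\Phi_n^*(\zeta)|\ge(1-|\zeta|)^n$, we have $|R|\le e^{nd(0,\zeta)}|\Phi_n^*|$ on $\mathbb T$. So $S_n(\zeta)\ge S_n(0)-2nd(0,\zeta)$. By covariance the two points may be exchanged. $\square$

The next lemma is the circle analogue of [8, Theorem 1.1].

**Lemma 3.2.** *If $\nu$ is regular and $\operatorname{cap}E>0$, then every $\nu_\zeta$ is regular.*

*Proof.* Write $\varphi_n(m_\zeta(z);\nu_\zeta)=r_n(z)(1-\bar\zeta z)^{-n}$ with $\deg r_n\le n$. Let $t_n$ be the Taylor polynomial of degree $Cn$ of $(1-\bar\zeta z)^{-n}$. For a large enough integer $C$, Cauchy's estimates give $t_n(z)(1-\bar\zeta z)^n\to1$ uniformly on $\mathbb T$. Then $\|r_nt_n\|\to1$, so (2.4) holds for $q_n=r_nt_n$. Consequently $\limsup|\varphi_n(\cdot\,;\nu_\zeta)|^{1/n}\le1$ quasi-everywhere on $m_\zeta(E)$. $\square$

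### 3.2. A Toda equation

**Proposition 3.3.** *For every $n\ge1$, the function $L_n$ is smooth on $\mathbb D$ and*
$$\Delta L_n=n+n^2|\alpha_n|^2.\tag{3.1}$$

This is a form of the two-dimensional Toda equation. Its link with determinants of derivatives and with the Plücker formulas is classical [7, 9]. We give a direct proof.

*Proof.* The number $e^{-L_n(\zeta)}$ is the Toeplitz determinant of size $n+1$ of $\nu_\zeta$. On $\mathbb T$ we have $|m_\zeta(x)-m_\zeta(y)|^2=P_\zeta(x)P_\zeta(y)|x-y|^2$. Heine's formula therefore gives
$$e^{L_n(0)-L_n(\zeta)}=(1-|\zeta|^2)^{n(n+1)}\ \mathbb E\prod_{i=0}^n|1-\bar\zeta z_i|^{-2n},$$
where $(z_0,\dots,z_n)$ has law proportional to $\prod_{i<j}|z_i-z_j|^2\,d\nu^{\otimes(n+1)}$. This shows smoothness. Put $T=\sum z_i$. Since $\prod(1-\bar\zeta z_i)^{-n}=1+n\bar\zeta T+\cdots$ is a power series in $\bar\zeta$,
$$\Delta L_n(0)=n(n+1)-n^2\big(\mathbb E|T|^2-|\mathbb ET|^2\big).$$
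The $z_i$ form the determinantal process of the projection $\Pi$ of $L^2(\nu)$ onto polynomials of degree at most $n$. So the variance of $T$ is $\|(1-\Pi)z\Pi\|_{HS}^2$, which equals $1-|\alpha_n(0)|^2$ by (2.1). This proves (3.1) at $0$, and covariance gives it everywhere. $\square$

## 4. Gateways

### 4.1. From a series to an integral

**Theorem 4.1.** *For every nontrivial $\nu$, every $n\ge1$ and every $\eta\in\mathbb D$,*
$$\mathcal K(\mathrm{Pois}(\eta)\,|\,\nu)=\sum_{k<n}\Big(1-\frac kn\Big)\ell_k(\eta)+n\int_{\mathbb D}|\alpha_n(\zeta)|^2\log\frac1{|m_\eta(\zeta)|^2}\,d\lambda(\zeta).\tag{4.1}$$
*Moreover,*
$$n\int_{\mathbb D}|\alpha_n|^2\,d\lambda=\frac1\pi\int_{\mathbb D}\frac{|f'|^2}{(1-|f|^2)^2}\,dA.\tag{4.2}$$
*Both identities hold in $[0,\infty]$.*

The resulting gem involves only one index. For any fixed $n\ge1$,
$$\log w\in L^1(\mathrm{UNIF})\iff\int_{\mathbb D}\frac{|\alpha_n(\zeta)|^2}{1-|\zeta|^2}\,dA(\zeta)<\infty.$$
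For $n=1$, (4.1) reduces to the usual Green formula for $-\log(1-|f|^2)$. Identity (4.2) says that a hyperbolic derivative of any order computes the hyperbolic area of the image of $f$, counted with multiplicity.

### 4.2. From regularity to the Bergman kernel

Let $\Omega$ be a plane domain with Green function $g_\Omega\geq 0$. Let $K_\Omega$ be its Bergman kernel on the diagonal, and define $c_\Omega$ by
$$g_\Omega(z,\zeta)=-\log|z-\zeta|-\log c_\Omega(\zeta)+o(1)\qquad(z\to\zeta).$$
Suita [18] proved that
$$\partial\bar\partial\log c_\Omega=\pi K_\Omega.\tag{4.3}$$

**Theorem 4.2.** *Let $\nu$ be regular, with support $E$ of positive capacity. Let $\Omega$ be the component of $\mathbb C\setminus E$ containing $\mathbb D$. Then*
$$1-|\alpha_n(\zeta)|^2\ \longrightarrow\ \pi(1-|\zeta|^2)^2K_\Omega(\zeta)$$
*in the weak-star topology of $L^\infty(\mathbb D)$.*

### 4.3. Back to regularity

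**Theorem 4.3.** *For a nontrivial $\nu$ the following are equivalent.*

1. *$\nu$ is $\mathbb T$-regular.*
2. *$\alpha_n\to0$ in area measure on $\mathbb D$.*
3. *$\frac1n\sum_{k<n}|\alpha_k|^2\to0$ in area measure on some subset of $\mathbb D$ of positive area.*
4. *$\nu_\zeta$ is in the Cesàro–Nevai class for two distinct values of $\zeta$.*
5. *$\nu_\zeta$ has uniform density of states for two distinct values of $\zeta$.*

*Remark.* One value is not enough. If $\ell_k(0)=k$ when $k$ is a power of $2$, and $\ell_k(0)=0$ otherwise, then $\nu$ is Cesàro–Nevai but not $\mathbb T$-regular. By the theorem, no $\nu_\zeta$ with $\zeta\ne0$ has uniform density of states.

**Corollary 4.4.** *Let $\mu$ be a nontrivial probability measure on $[-2,2]$. Fix $s\in(-1,1)\setminus\{0\}$ and set*
$$h_s(x)=\frac{(1+s^2)x-4s}{1+s^2-sx}.$$
*Then $\mu$ is regular with support $[-2,2]$ if and only if the normalized zero counting measures of the orthogonal polynomials of both $\mu$ and $h_s(\mu)$ converge to the arcsine law on $[-2,2]$.*

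### 4.4. What does not pass

**Theorem 4.5.** *Let $(a_j)_{j\ge1}$ be any sequence in $\mathbb D\setminus\{0\}$. There are integers $k_1<k_2<\cdots$ such that the measure $\nu$ with $\alpha_{k_j}(\nu)=a_j$, and all other V-coefficients zero, satisfies for every $\zeta\ne0$*
$$\sum_k|\alpha_k(\zeta)|^p<\infty\quad(p>2),\qquad\sum_k|\alpha_k(\zeta)|^p=\infty\quad(0<p<2).$$

Fix $\zeta\ne0$. With $a_j=2^{-j}$, we see that $m_\zeta$ preserves no $\ell^p$ class with $p<2$. With $a_j=1/2$, the coefficients of $\nu_{-\zeta}$ are in every $\ell^p$ with $p>2$, while its image $m_\zeta(\nu_{-\zeta})=\nu$ is outside the Nevai class. The linear counterpart, for Fourier coefficients, is classical; see [4, 19].

Convergence in measure in Theorem 4.3 cannot be improved to convergence at even one point.

**Proposition 4.6.** *There is a $\mathbb T$-regular measure with $\limsup_n|\alpha_n(\zeta)|=1$ for every $\zeta\in\mathbb D$.*

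## 5. Proofs

### 5.1. Proof of Theorem 4.1

Let $\mathsf M_r$ denote the mean over the circle of radius $r$. Put $Y_n=L_n-n\ell_0=\sum_{1\le k<n}(n-k)\ell_k$.

*Step 1: Identity (4.1).* By covariance we take $\eta=0$. From the definition of $f$,
$$\alpha_0(\zeta)=\int\overline{m_\zeta}\,d\nu=\frac{f(\zeta)-\bar\zeta}{1-\zeta f(\zeta)}.$$
With $\phi=-\log(1-|f|^2)$, this gives
$$\ell_0=\phi-\log(1-|\zeta|^2)+\log|1-\zeta f|^2.\tag{5.1}$$
The last term is harmonic and vanishes at $0$. We have $\Delta\log(1-|\zeta|^2)=-1$, so Green's formula and (3.1) give
$$I(r):=\frac{\mathsf M_rL_n}n+\log(1-r^2)=\frac{L_n(0)}n+n\int_{|\zeta|<r}|\alpha_n|^2\log\frac{r^2}{|\zeta|^2}\,d\lambda.$$
As $r\to1$, $I(r)$ increases to the right side of (4.1). Formula (2.3) for $\nu_\zeta$ reads
$$\sum_{k\ge0}\ell_k(\zeta)=-\log(1-|\zeta|^2)-\int\log w\,d\mathrm{Pois}(\zeta).\tag{5.2}$$
Now average the inequalities $\ell_0\le L_n/n\le\sum_k\ell_k$ over the circle of radius $r$. By (5.1) and (5.2),
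$$\mathsf M_r\phi\le I(r)\le\mathcal K(\mathrm{UNIF}\,|\,\nu).$$
Fatou's lemma and (2.3) give $\liminf_{r\to1}\mathsf M_r\phi\ge\mathcal K(\mathrm{UNIF}\,|\,\nu)$. This proves (4.1).

*Step 2: Identity (4.2).* Let $J_n=n\int|\alpha_n|^2d\lambda$. By (3.1) and (5.1), $|\alpha_1|^2=\Delta\phi$, so $J_1$ is the right side of (4.2). Let $G_n(\eta)$ be the last term of (4.1). By (1.1) and (4.1), $G_n=\sum_{k\ge1}\min(k/n,1)\,\ell_k$. Hence
$$G_1/n\le G_n\le G_1,\qquad G_1=G_n+Y_n/n.\tag{5.3}$$
The mean of $\log|m_\eta(\zeta)|$ over $|\eta|=r$ is $\log\max(r,|\zeta|)$. By monotone convergence,
$$\frac{\mathsf M_rG_n}{\log r^{-2}}\longrightarrow J_n\qquad(r\to1).\tag{5.4}$$
So the $J_n$ are all finite or all infinite.

Suppose they are finite. Then $G_1$ is bounded: we have $|\alpha_1|\le1$, the kernel $\log|m_\eta|^{-2}$ is at most $1$ outside a hyperbolic ball of fixed radius about $\eta$, and its integral over that ball is a finite constant. The functions $\ell_k$, $k\ge1$, are therefore uniformly bounded, so $\ell_k\le C|\alpha_k|^2$. Thus $Y_n\in L^1(\lambda)$, which forces $\liminf_{r\to1}\mathsf M_rY_n/(1-r)=0$. Now (5.3) and (5.4) give $J_n=J_1$. $\square$

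### 5.2. Proof of Theorem 4.2

By Lemma 3.2, $S_n(\zeta)/n\to-2\log\operatorname{cap}m_\zeta(E)$. By Lemma 3.1 the convergence is locally uniform. Hence $L_n/n^2\to-\log\operatorname{cap}m_\zeta(E)$ locally uniformly.

The set $m_\zeta(E)$ has the same capacity as its complex conjugate $(1/m_\zeta)(E)$. The map $1/m_\zeta$ sends $\zeta$ to $\infty$, so conformal invariance of the Green function gives
$$\operatorname{cap}m_\zeta(E)=(1-|\zeta|^2)\,c_\Omega(\zeta).$$
By (3.1) and (4.3), in the sense of distributions,
$$|\alpha_n|^2=\frac{\Delta L_n}{n^2}-\frac1n\longrightarrow1-\pi(1-|\zeta|^2)^2K_\Omega.$$
Since $|\alpha_n|\le1$, the convergence is weak-star. $\square$

### 5.3. Proofs of Theorem 4.3 and Corollary 4.4

The key is a comparison of two points of the orbit. If $S_{n'}(0)$ is much larger than $S_n(\zeta)$, the first $n$ orthogonal rational functions attached to $\zeta$ are almost polynomials of degree less than $n'$ in $L^2(\nu)$. Near the point where $P_\zeta$ is largest, there are too few such polynomials.

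**Proposition 5.1.** *Let $\zeta\ne\eta$, $1\le c<e^{d(\zeta,\eta)}$ and $n'=\lfloor cn\rfloor$. Suppose that $\sigma_n(\nu_\zeta)\to\mathrm{UNIF}$ and $\sigma_{n'}(\nu_\eta)\to\mathrm{UNIF}$ along a sequence of integers $n\to\infty$. Then, along this sequence,*
$$\limsup\frac{S_{n'}(\eta)-S_n(\zeta)}n\le0.$$

*Proof.* Take $\eta=0$. Suppose that $S_{n'}(0)-S_n(\zeta)\ge2\varepsilon n$ along a subsequence, with $\varepsilon>0$. The functions $g_k=\varphi_k(m_\zeta(\cdot);\nu_\zeta)$ are orthonormal in $L^2(\nu)$ and analytic in $|z|<1/|\zeta|$. Let $\Pi$ be the projection of $L^2(\nu)$ onto polynomials of degree less than $n'$.

Choose $R\in(1,1/|\zeta|)$ such that $1<|m_\zeta(u)|^2\le e^\varepsilon$ on $|u|=R$. By Hermite's interpolation formula, $g_k$ differs on $\mathbb T$ from a polynomial of degree less than $n'$ by
$$\frac{\varphi_{n'}(z)}{2\pi i}\oint_{|u|=R}\frac{g_k(u)}{\varphi_{n'}(u)}\,\frac{du}{u-z}.$$
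Since $\|\varphi_{n'}\|=1$,
$$\|(1-\Pi)g_k\|\le\frac R{R-1}\max_{|u|=R}\Big|\frac{g_k(u)}{\varphi_{n'}(u)}\Big|.$$
By (2.2) and Lemma 2.1(b), uniformly for $|u|=R$ and $k<n$,
$$|g_k(u)|^2\le e^{S_n(\zeta)+\varepsilon n+o(n)},\qquad|\varphi_{n'}(u)|^2\ge e^{S_{n'}(0)-o(n)}.$$
It follows that
$$\sum_{k<n}\|(1-\Pi)g_k\|^2\to0.\tag{5.5}$$

Let $h$ be real and continuous on $\mathbb T$. Since the $g_k$ are orthonormal,
$$\sum_{k<n}\|h\,\Pi g_k\|^2\le\|h\Pi\|_{HS}^2=n'\int h^2\,d\sigma_{n'}(\nu).$$
On the other hand,
$$\sum_{k<n}\|hg_k\|^2=n\int h^2\circ m_{-\zeta}\,d\sigma_n(\nu_\zeta).$$
Dividing by $n$ and using (5.5), we obtain $\int h^2d\mathrm{Pois}(\zeta)\le c\int h^2d\mathrm{UNIF}$. As $h$ is arbitrary, $\max P_\zeta\le c$. But $\max P_\zeta=e^{d(0,\zeta)}>c$. $\square$

*Proof of Theorem 4.3.* We have $\pi(1-|\zeta|^2)^2K_{\mathbb D}=1$. So (1) and Theorem 4.2 give $\int|\alpha_n|^2dA\to0$, which is (2). Bounded convergence gives (2)⇒(3). Lemma 3.2 and $|\alpha_k|^2\le\ell_k$ give (1)⇒(4). Lemma 2.1(a) gives (4)⇒(5).

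For the remaining implications it suffices to find $\eta$ and $c>1$ with
$$S_{\lfloor cn\rfloor}(\eta)-S_n(\eta)=o(n).\tag{5.6}$$
Indeed, sum (5.6) along the geometrically growing sequence $n_{i+1}=\lfloor cn_i\rfloor$, with $n_0$ large. As $S_n$ is nondecreasing in $n$, this gives $S_n(\eta)=o(n)$. Then $\nu_\eta$ is $\mathbb T$-regular, and so is $\nu$ by Lemma 3.2.

Assume (5) at the points $\zeta\ne\eta$, and take $1<c<e^{d(\zeta,\eta)}$. Apply Proposition 5.1 twice, the second time with the points exchanged and with constant $1$:
$$S_{\lfloor cn\rfloor}(\eta)\le S_n(\zeta)+o(n)\le S_n(\eta)+o(n).\tag{5.7}$$
This gives (5.6).

Assume (3) on a set $B$. Choose $\zeta_0\ne\eta_0$ in $\mathbb D$ all of whose neighbourhoods meet $B$ in positive area, and take $1<c<e^{d(\zeta_0,\eta_0)}$. Suppose that $S_{n'}(\eta_0)-S_n(\eta_0)\ge\varepsilon n$ along a subsequence, where $n'=\lfloor cn\rfloor$ and $\varepsilon>0$. Along a further subsequence, $\frac1{n'}\sum_{k<n'}|\alpha_k|^2\to0$ almost everywhere on $B$. Pick two points $\zeta,\eta$ of convergence with
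$$c<e^{d(\zeta,\eta)},\qquad 2(c+1)\,d(\eta,\eta_0)<\varepsilon.$$
At both points Lemma 2.1(a) applies to $\sigma_n$ and $\sigma_{n'}$, so (5.7) holds along this subsequence. By Lemma 3.1 this contradicts the supposition. Hence (5.6) holds at $\eta_0$. $\square$

*Proof of Corollary 4.4.* Let $\nu$ be the symmetric measure on $\mathbb T$ whose image under $\mathrm{Sz}(z)=z+z^{-1}$ is $\mu$. Since $\mathrm{Sz}\circ m_s=h_s\circ\mathrm{Sz}$, the symmetric measure $\nu_s$ has image $h_s(\mu)$. Szegő's formula [13, Section 13.1] gives the monic orthogonal polynomials $X_n$ of $\mu$:
$$X_n(z+z^{-1})=z^{-n}\big(z\Phi_{2n-1}(z)+\Phi_{2n-1}^*(z)\big),\qquad\|X_n\|^2=2(1+\alpha_{2n-1})\|\Phi_{2n-1}\|^2.$$
Thus $\|\Phi_{2n}\|\le\|X_n\|\le2\|\Phi_{2n-1}\|$. So $\mu$ is regular with support $[-2,2]$ exactly when $\nu$ is $\mathbb T$-regular.

For $|u|>1$ we have $|\Phi^*_{2n-1}(u)|\le|\Phi_{2n-1}(u)|$. Hence, locally uniformly,
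$$\log|X_n(u+u^{-1})|=\log|\Phi_{2n-1}(u)|-n\log|u|+O(1).$$
The zeros of $X_n$ are asymptotically arcsine distributed exactly when $\frac1n\log|X_n(u+u^{-1})|\to\log|u|$. By Lemma 2.1(b) this is equivalent to $\sigma_{2n-1}(\nu)\to\mathrm{UNIF}$, and hence to $\sigma_n(\nu)\to\mathrm{UNIF}$. The same holds for $\nu_s$, and Theorem 4.3 concludes the proof. $\square$

### 5.4. Proof of Theorem 4.5

The function $z^n$ has a single frequency, whereas $m_\zeta^n$ has the nonconstant local frequency $nP_\zeta$. We show that this spreads one V-coefficient over many indices. In the next lemma, $n$ may run through any infinite set of positive integers.

**Lemma 5.2.** *Let $\zeta_n\to\zeta\in\mathbb D\setminus\{0\}$ and $b_n=m_{\zeta_n}^n$. Let $W_n$ be continuous functions on $\mathbb T^2$ converging uniformly to a strictly positive $W$. Suppose that each $w_n(z)=W_n(z,b_n(z))$ is a probability density. Then $w_n\mathrm{UNIF}$ converges weakly to the measure with density $\int W(\cdot,\xi)\,d\mathrm{UNIF}(\xi)$, and $\alpha_{k_n}(w_n\mathrm{UNIF})\to0$ whenever $k_n\to\infty$.*

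*Proof.* All norms are those of $L^2(\mathrm{UNIF})$. Let $\Pi_+$ be the projection onto nonnegative frequencies.

*Step 1: Nonstationary phase.* Let $l\ne0$ and $q_n\ge0$ be integers with $q_n/n\to t\in[0,\infty]$, and let $\psi_n=z^{-q_n}b_n^l$. We claim that for every $h\in L^2$,
$$\big\|\Pi_+(\psi_nh)-\psi_nh\mathbf 1_{\{lP_\zeta>t\}}\big\|\to0,\qquad\int\psi_nh\,d\mathrm{UNIF}\to0.\tag{5.8}$$
The set $\{lP_\zeta=t\}$ is finite because $\zeta\ne0$. By density and linearity, we may take $h$ smooth with compact support in $\{lP_\zeta<t\}$ or in $\{lP_\zeta>t\}$.

The $p$-th Fourier coefficient of $\psi_nh$ is an oscillatory integral with phase $\Theta$ satisfying $\Theta'=nlP_{\zeta_n}-q_n-p$ and $\Theta''=O(n)$. Take $p\ge0$ in the first case and $p\le0$ in the second. Then $|\Theta'|\ge\delta n+|p|$ on $\operatorname{supp}h$, for some $\delta>0$ and all large $n$. One integration by parts bounds these coefficients by $C/(n+|p|)$. Their squares sum to $O(1/n)$, which proves (5.8).

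The weak convergence follows by taking $q_n=0$ and approximating $W$ uniformly by trigonometric polynomials.

*Step 2: Inverting the Toeplitz matrix.* We prove the equivalent statement that $\alpha_{k_n-1}\to0$. We may assume that $k_n/n\to t\in[0,\infty]$. Let
$$Q_n=\Pi_+-z^{k_n+1}\Pi_+z^{-k_n-1}$$
be the projection onto polynomials of degree at most $k_n$. Let $\mathcal V$ be the closure, for the seminorm $\limsup_n\|u_n\|$, of the set of sequences $u_n=\sum_lh_lb_n^l$, where the sum is finite and the $h_l\in L^2$ do not depend on $n$.

Trigonometric approximation shows that $\mathcal V$ is stable under multiplication by $(w_n)$. It is also stable under $(Q_n)$. Indeed $Q_nh\to\Pi_+h$, and for $l\neq0$, (5.8) gives
$$Q_n(hb_n^l)=h\mathbf 1_{\{0<lP_\zeta<t\}}b_n^l+o(1).$$
By (5.8) and the Riemann–Lebesgue lemma, $\int u_nz^{-k_n}d\mathrm{UNIF}\to0$ for every $(u_n)\in\mathcal V$.

For large $n$ we have $C^{-1}\le w_n\le C$. The operator $T_n=Q_nw_nQ_n$ is then invertible on the range of $Q_n$, and
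$$T_n^{-1}1=C^{-1}\sum_{j\ge0}\big(Q_n(1-w_n/C)\big)^j1.$$
The series converges uniformly in $n$, so $(T_n^{-1}1)\in\mathcal V$.

By the orthogonality relations, the polynomial $\Phi_{k_n}^*$ of $w_n\mathrm{UNIF}$ equals $\gamma_nT_n^{-1}1$, where $\gamma_n=\prod_{k<k_n}\rho_k^2\le1$. Its coefficient of $z^{k_n}$ is $-\alpha_{k_n-1}$, which therefore tends to $0$. $\square$

**Lemma 5.3.** *Suppose that $\alpha_k(\mu)=0$ for $k\ge M$. Let $a\in\mathbb D\setminus\{0\}$, and let $\mu^n$ be obtained from $\mu$ by changing $\alpha_{M+n-1}$ to $a$. Then, as $n\to\infty$, uniformly for $\zeta$ in compact subsets of $\mathbb D\setminus\{0\}$,*
$$\|\alpha(\mu^n_\zeta)-\alpha(\mu_\zeta)\|_{\ell^p}\to0\quad(p>2),\qquad\sum_k|\alpha_k(\mu_\zeta^n)|^p\to\infty\quad(0<p<2).$$

*Proof.* It suffices to consider points $\zeta_n\to\zeta\ne0$ along a subsequence. The density of $\mu^n$ is $V(z,z^n)$, where
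$$V(z,\xi)=\frac{1-|a|^2}{|\varphi_M^*(z)-a\xi\varphi_M(z)|^2}.$$
The mean of $V$ in $\xi$ is $|\varphi_M^*|^{-2}$, the density of $\mu$. The density of $\mu^n_{\zeta_n}$ is $P_{-\zeta_n}\cdot V(m_{-\zeta_n},m_{-\zeta_n}^n)$, so Lemma 5.2 applies to it. The lemma also applies to $\mu_{\zeta_n}$, with $W_n$ independent of $\xi$.

Both sequences of measures converge weakly to $\mu_\zeta$, and their coefficients of index $k_n\to\infty$ tend to $0$. Therefore
$$\|\alpha(\mu^n_{\zeta_n})-\alpha(\mu_{\zeta_n})\|_{\ell^\infty}\to0.$$
Put $\beta=-\log(1-|a|^2)>0$, and write $\ell_k(\cdot)=-\log(1-|\alpha_k(\cdot)|^2)$ for measures too. By (5.2),
$$\sum_k\ell_k(\mu^n_{\zeta_n})=\sum_k\ell_k(\mu_{\zeta_n})+\beta+\log\Big|1-a\zeta_n^n\frac{\varphi_M(\zeta_n)}{\varphi_M^*(\zeta_n)}\Big|^2\longrightarrow\sum_k\ell_k(\mu_\zeta)+\beta<\infty.\tag{5.9}$$
So both coefficient sequences are bounded in $\ell^2$. Interpolation gives the claim for $p>2$.

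Let $p<2$ and $0<\delta\le1/2$. By Lemma 5.2 there is $N$ with $|\alpha_k(\mu^n_{\zeta_n})|\le\delta$ for $k,n\ge N$. For such $k$ and $n$ we have $\ell_k\le2\delta^{2-p}|\alpha_k|^p$. By (5.9) and weak convergence, $\liminf_n\sum_{k\ge N}\ell_k(\mu^n_{\zeta_n})\ge\beta$. Hence
$$\liminf_n\sum_k|\alpha_k(\mu^n_{\zeta_n})|^p\ge\tfrac12\beta\,\delta^{p-2}.$$
Let $\delta\to0$. $\square$

*Proof of Theorem 4.5.* Let $F_j=\{3^{-j}\le|\zeta|\le1-3^{-j}\}$, $\mu^{(0)}=\mathrm{UNIF}$ and $\delta_1=1$. Given $\mu^{(j-1)}$ and $\delta_j$, use Lemma 5.3 to insert $a_j$ at an index $k_j$, larger than the previous ones, so that the new measure $\mu^{(j)}$ satisfies on $F_j$
$$\|\alpha(\mu^{(j)}_\zeta)-\alpha(\mu^{(j-1)}_\zeta)\|_{\ell^{2+1/j}}\le\delta_j,\qquad\sum_k|\alpha_k(\mu_\zeta^{(j)})|^{2-1/j}>j+1.$$
By compactness, the second inequality holds on $F_j$ with the sum restricted to $k<N_j$, for some $N_j$. Set $\delta_{j+1}=\min(\delta_j/2,\,1/(4N_j))$.

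The $\mu^{(j)}$ converge weakly to the measure $\nu$ of the statement. Fix $\zeta\ne0$, so that $\zeta\in F_j$ for large $j$. For $p>2$, the sequences $\alpha(\mu^{(j)}_\zeta)$ lie in $\ell^2$ and are Cauchy in $\ell^p$. Hence $\alpha(\nu_\zeta)\in\ell^p$.

For large $j$ we also have $\|\alpha(\nu_\zeta)-\alpha(\mu_\zeta^{(j)})\|_{\ell^\infty}\le1/(2N_j)$. The function $x^{2-1/j}$ is $2$-Lipschitz on $[0,1]$, so $\sum_k|\alpha_k(\nu_\zeta)|^{2-1/j}>j$. This gives divergence for every $p<2$. $\square$

### 5.5. Proof of Proposition 4.6

For $q=1,2,\dots$, cover the ball $\{d(0,\cdot)\le q\}$ by finitely many hyperbolic balls of radius $e^{-2q}/12$ centred in it. List all these balls in order as $B_1,B_2,\dots$, with centres $\zeta_j$ and radii $\varepsilon_j/12$. Put $C_j=e^{d(0,\zeta_j)}$. Then $\varepsilon_jC_j\to0$, $\log C_j\le j$, and every point of $\mathbb D$ lies in infinitely many $B_j$.

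Choose integers $N_j$ with
$$\varepsilon_jN_j\ge j(M_{j-1}+1),\qquad\text{where }M_j=N_1+\dots+N_j,\quad M_0=0.$$
Let $U_j$ be the uniform probability on the $N_j$ solutions of $m_{\zeta_j}(z)^{N_j}=1$. Set $v_1=1$, $v_{j+1}=e^{-\varepsilon_jN_j}$ and
$$\nu=Z^{-1}\sum_jv_jU_j.$$
Since $v_{j+1}\le v_j/e$, the normalizing constant satisfies $1\le Z\le2$.

*Step 1: Regularity.* Consecutive atoms of $U_j$ are at most $1/r_j$ apart, where $r_j=N_j/(2\pi C_j)\to\infty$. For large $n$, let $j$ be the first index with $r_j\ge n$. Every closed arc of length $1/n$ contains at least $r_j/(2n)$ atoms of $U_j$, so it has mass at least $v_j/(8\pi C_jn)$. This bound is $e^{-o(n)}$, because
$$j-1\le\log(1/v_j)=2\pi\varepsilon_{j-1}C_{j-1}r_{j-1}=o(n).$$
We have $\max_{\mathbb T}|\Phi_n|\ge1$. By Bernstein's inequality, $|\Phi_n|\ge1/2$ on some arc of length $1/n$. Hence $\|\Phi_n\|^{1/n}\to1$.

*Step 2: Large coefficients.* A monic polynomial of degree $N_j-1$ has mean square at least $1$ on the $N_j$-th roots of unity. So
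$$S_{N_j-1}(\zeta_j)\le\log(2/v_j)\le M_{j-1}+1.$$
Multiply $u^{N_j}-1$ by the $M_{j-1}$ monic linear factors that vanish at the images under $m_{\zeta_j}$ of the atoms of $U_1,\dots,U_{j-1}$. This test polynomial gives
$$e^{-S_{M_j}(\zeta_j)}\le2\cdot4^{M_{j-1}+1}v_{j+1}.$$
Thus $S_{M_j}-S_{N_j-1}\ge(1-o(1))\varepsilon_jN_j$ at $\zeta_j$. By Lemma 3.1 this difference is $6N_j$-Lipschitz, so it is at least $(\frac12-o(1))\varepsilon_jN_j$ on $B_j$. It is a sum of $M_{j-1}+1$ terms $\ell_k$ with $k\ge N_j-1$. At each point of $B_j$, one of these terms is therefore at least $(\frac12-o(1))j$. $\square$

## 6. Appendix: Suita's inequality

Under the assumptions of Theorem 4.2, the geometric means of the sequence $1-|\alpha_k(\zeta)|^2$ tend to $(1-|\zeta|^2)^2c_\Omega^2$. Its arithmetic means tend weakly to $(1-|\zeta|^2)^2\pi K_\Omega$. Therefore
$$c_\Omega^2\le\pi K_\Omega.\tag{6.1}$$
This inequality was conjectured by Suita [18]. Błocki [5] proved it for plane domains by $L^2$ extension, and another proof is in [2]. The argument by means does not need the circle. We record it because we have not found it in the literature.

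By exhaustion, we may assume that $\Omega$ is bounded and that its boundary $\Gamma$ consists of finitely many disjoint smooth Jordan curves. For $\zeta\in\Omega$, let $\tau_n(\zeta)$ be the Gram determinant of $(z-\zeta)^{-1},\dots,(z-\zeta)^{-n}$ in $L^2(\Gamma,|dz|)$. Put $\tau_0=1$ and $h_n=\tau_{n+1}/\tau_n$. We have
$$\det\big[\partial^j\bar\partial^k\tau_1\big]_{0\le j,k<n}=\tau_n\prod_{j<n}(j!)^2,$$
so the Desnanot–Jacobi identity gives the Toda equation
$$\partial\bar\partial\log\tau_n=n^2\,h_n/h_{n-1}.\tag{6.2}$$

In the variable $u=1/(z-\zeta)$, $h_n$ is the squared norm of the $n$-th monic orthogonal polynomial for a positive continuous weight on $u(\Gamma)$. Such a weight is regular by the Erdős–Turán criterion [17, Section 4.1]. Hence
$$h_n^{1/n}\to(\operatorname{cap}u(\Gamma))^2=c_\Omega(\zeta)^2,\qquad n^{-2}\log\tau_n\to\log c_\Omega.$$
The second convergence is locally uniform, because the functions $n^{-2}\log\tau_n$ are locally equi-Lipschitz by Heine's formula
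$$\tau_n=\frac1{n!}\int_{\Gamma^n}\prod_{i<j}|z_i-z_j|^2\prod_i|z_i-\zeta|^{-2n}\,|dz_i|.$$
By (6.2) and (4.3), $h_n/h_{n-1}\to\pi K_\Omega$ in the sense of distributions. Finally,
$$\frac1N\sum_{n=1}^N\frac{h_n}{h_{n-1}}\ge\Big(\frac{h_N}{h_0}\Big)^{1/N}\longrightarrow c_\Omega^2.$$
Integrating against nonnegative test functions and applying Fatou's lemma gives (6.1).

## References

1. L. Baribeau, P. Rivard, E. Wegert, On hyperbolic divided differences and the Nevanlinna–Pick problem, *Comput. Methods Funct. Theory* 9 (2009).
2. B. Berndtsson, L. Lempert, A proof of the Ohsawa–Takegoshi theorem with sharp estimates, arXiv:1407.4946.
3. R. Bessonov, S. Denisov, Zero sets, entropy, and pointwise asymptotics of orthogonal polynomials, arXiv:1911.11280.
4. A. Beurling, H. Helson, Fourier–Stieltjes transforms with bounded powers, *Math. Scand.* 1 (1953).
5. Z. Błocki, Suita conjecture and the Ohsawa–Takegoshi extension theorem, *Invent. Math.* 193 (2013).
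6. K. H. Cho, S.-A. Kim, T. Sugawa, On a multi-point Schwarz–Pick lemma, arXiv:1102.0337.
7. G. Darboux, *Leçons sur la théorie générale des surfaces*, vol. II, Gauthier-Villars, 1889.
8. B. Eichinger, M. Lukić, G. Young, Orthogonal rational functions with real poles, root asymptotics, and GMP matrices, arXiv:2008.11884.
9. A. Eremenko, A Toda lattice in dimension 2 and Nevanlinna theory, arXiv:math/0411151.
10. F. Gamboa, J. Nagel, A. Rouault, On some gateways between sum rules, arXiv preprint, January 2023.
11. L. Golinskii, S. Khrushchev, Cesàro asymptotics for orthogonal polynomials on the unit circle and classes of measures, *J. Approx. Theory* 115 (2002).
12. P. Rivard, *Sur la théorie des dérivées hyperboliques*, thesis, Université Laval, 2011.
13. B. Simon, *Orthogonal Polynomials on the Unit Circle*, Parts 1 and 2, AMS, 2005.
14. B. Simon, Equilibrium measures and capacities in spectral theory, arXiv:0711.2700.
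15. B. Simon, Regularity and the Cesàro–Nevai class, arXiv:0711.2695.
16. B. Simon, Weak convergence of CD kernels and applications, arXiv:0707.2578.
17. H. Stahl, V. Totik, *General Orthogonal Polynomials*, Cambridge University Press, 1992.
18. N. Suita, Capacities and kernels on Riemann surfaces, *Arch. Rational Mech. Anal.* 46 (1972).
19. O. Szehr, R. Zarouf, $l_p$-norms of Fourier coefficients of powers of a Blaschke factor, *J. Anal. Math.* 140 (2020).
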